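\documentclass[twoside]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage[linesnumbered,ruled,lined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ber}{\mathrm{Ber}}

\title{Dimension-Free Safety Evaluation for Connected and Automated Vehicles with Sparse but Unknown Critical Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Accelerated testing of connected and automated vehicles (CAVs) relies on the idea that a crash is decided by a few critical variables. These variables are usually identified by surrogate models, which may disagree with the CAV under test. In this paper, we show that they do not have to be identified at all. Suppose that each crash is determined by at most $k$ decisions of the background vehicles, and that the other decisions affect neither these nor the outcome. The critical decisions may be hidden and may change from test to test. Let $V$ bound the relative second moment of importance sampling for an oracle that sees them. Given $k$, $V$ and a lower bound $\mu_0$ on the crash rate, we estimate the crash rate to relative error $\varepsilon$, with probability $1-\delta$, from $O(306^kV^2[\varepsilon^{-4}\log(1/\delta)+\log\log(1/\mu_0)])$ tests, whatever the dimension of the scenarios. The method draws a random driving policy for each test and weights the crash results by functions of that draw, with no scenario likelihood ratio. For $k\geqslant2$, $V\geqslant20$ and small $\varepsilon,\delta,\mu_0$, we prove that every adaptive procedure needs $\Omega(4^kk^{-1}V^2\varepsilon^{-4}\log(1/\delta))$ tests in the worst case, if the hidden randomness of a test cannot be replayed. For fixed $k$, the whole upper bound is then optimal among nonadaptive designs. Thus the price of not knowing the critical variables is the square of the oracle's cost $V/\varepsilon^2$ and a factor exponential in $k$. A second estimator needs neither $k$ nor $V$, and covers scenarios in which all variables matter but their total influence is bounded.
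\end{abstract}

\begin{IEEEkeywords}
Adaptive safety evaluation, connected and automated vehicles, hidden critical variables, high-dimensional scenarios, minimax sample complexity
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{C}{rashes} of connected and automated vehicles (CAVs) are too rare to be counted efficiently in the naturalistic driving environment (NDE) \cite{kalra}. This is the curse of rarity (CoR) \cite{rarity}. Importance sampling (IS) makes dangerous maneuvers more frequent and corrects the result by a likelihood ratio. However, that ratio is a product over all the decisions that were perturbed, and its variance can grow exponentially with their number \cite{aubeck}. This is the curse of dimensionality (CoD).

The naturalistic and adversarial driving environment (NADE) of Feng \textit{et al}. \cite{nade} addresses both curses by perturbing only a few critical variables, which are selected by surrogate models (SMs) of the CAV. Since a single SM may be wrong, Yang \textit{et al}. \cite{scv} mixed several SMs and adjusted the testing results afterwards with sparse control variates (SCV), building on Owen and Zhou \cite{owenzhou}. Their variance bound is exponential in the number of perturbed variables. A tension therefore remains. If the SMs flag too few variables, true causes of crashes are missed \cite{adate}. If they flag every variable that might matter, the CoD returns. The question behind this line of work is whether sparsity \emph{itself} makes evaluation efficient, or whether one must also know where the critical variables are.

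Existing approaches do not settle this question. Yang \textit{et al}. \cite{adate} learned the weights of the SMs by reinforcement learning, assuming that the SMs cover the critical states. Uribe \textit{et al}. \cite{uribe} and Beh and Morio \cite{behmorio} learned the directions or coordinates that drive a rare event. The latter showed that, for a given sampling density, irrelevant coordinates do no harm if their marginals are close enough to the nominal ones, but their analysis does not cover the learning step. Asymptotic sampling \cite{bucher} and scaled-sigma sampling \cite{sss} avoid likelihood ratios by extrapolating a fitted asymptotic formula, so their accuracy depends on that formula. Closest to our method, Cortez \textit{et al}. \cite{cortez} estimated treatment effects under unknown low-degree interference by polynomial extrapolation, and Becker \textit{et al}. \cite{becker} gave dimension-free interpolation formulas for low-degree polynomials. Such formulas control the \emph{absolute} error. Used directly on a crash rate $\mu$, they give bounds of order $\mu^{-2}$ on the number of tests. To our knowledge, no earlier method has a relative-error guarantee that is free of the dimension and nearly free of $\mu$ when the critical variables are hidden.

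In this paper, we give such a method. Its main idea is as follows. The crash probability is a polynomial in the policy of the background vehicles (BVs), and sparsity means that this polynomial has low degree. It can therefore be evaluated at policies with \emph{complex} probabilities, by testing real policies and extrapolating. We construct a family of complex policies, indexed by $z$ in the strip $|\re z|\leqslant1$, that passes through the naturalistic policy at $z=0$. Every member has total mass one, so noncritical variables cancel without being identified. On the left edge of the strip, the crash polynomial can be measured with bounded weights. On the right edge, it is bounded by the second moment of an oracle that knows the critical variables, which is of order $\mu^2$. An exact identity expresses $\mu$ through the two edges, and this converts absolute accuracy into relative accuracy.

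The individual tools are classical. The identity is the Poisson formula for a strip \cite{hirschman}, and three-lines arguments were used for minimax estimation by Polyanskiy \textit{et al}. \cite{psw}. Our extrapolation follows an ellipse inscribed in the simplex, as in pluripotential theory \cite{blm}. The new steps are the mass-preserving complex family, its use for rare events, and the lower bounds.

We analyze the accuracy, efficiency and optimality of the method, with the following results.
\begin{enumerate}
\item With at most $k$ hidden critical variables, and given $k$ and the oracle's relative second moment $V$, the required number of tests does not depend on the dimension and grows only doubly logarithmically in the rarity (Theorem~\ref{thm:sparse}). In contrast, if all $T$ decisions are sampled from the importance policy, any adjustment of the results can need order $T^{k-1}$ tests for fixed $k$ (Proposition~\ref{prop:cod}).
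\item Without knowing $k$ or $V$, and assuming only a bound on the total influence of the perturbations, nearly the same dependence on $V$ and $\varepsilon$ holds after a burn-in exponential in that bound (Theorem~\ref{thm:free}).
\item For $k\geqslant2$, $V\geqslant20$, small error tolerances and sufficiently rare crashes, the squared cost $(V/\varepsilon^2)^2$, a factor exponential in $k$ and a doubly logarithmic term are unavoidable in the worst case. This holds even with adaptive scenario generation, provided that hidden randomness cannot be replayed (Theorem~\ref{thm:lower}).
\end{enumerate}
These are results on sample complexity. The constants are large, and we make no claim about performance at practical sample sizes.

The rest of the paper proceeds as follows. Section~\ref{sec:pre} describes testing in NDE and NADE. Section~\ref{sec:problem} formulates the problem and shows why adjusting ordinary NADE results is not enough. Section~\ref{sec:method} presents the method, and Section~\ref{sec:theory} analyzes it. Section~\ref{sec:cases} works out three cases, and Section~\ref{sec:conclusion} concludes.

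\section{Preliminaries}
\label{sec:pre}

\subsection{Naturalistic Driving Environment Testing}

A test consists of $T$ decisions, for example one for each BV at each time step. At decision $t$, the tester observes a state $s_t\in\mathcal S$ and supplies an action $a_t\in\mathcal A$. At the end, it observes the crash indicator $B\in\{0,1\}$. The sets $\mathcal S$ and $\mathcal A$ are finite but arbitrarily large. The \emph{system}, meaning the CAV together with the traffic dynamics, is unknown. It may have hidden states and hidden randomness, which is drawn afresh in each test.

A \emph{policy} $\pi$ draws $a_t$ from $\pi(\cdot|s_t)$. Let $F(\pi)\triangleq\Pb_\pi(B=1)$. For the known naturalistic policy $p$, the crash rate is $\mu\triangleq F(p)$. We are given a number $\mu_0\in(0,1/16]$ with $\mu\geqslant\mu_0$.

\subsection{Naturalistic and Adversarial Driving Environment}

The SMs supply a known importance policy $q$, which equals $p$ at the states that they do not flag. We assume that $p$ and $q$ are strictly positive. Ordinary IS runs $q$ and averages $B\prod_{t=1}^Tp(a_t|s_t)/q(a_t|s_t)$. Define
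\begin{equation}
D_s\triangleq\{a:q(a|s)>p(a|s)\},\quad u(s)\triangleq q(D_s|s).
\end{equation}
Thus $u(s)\in[0,1]$ is the probability that $q$ takes a boosted action, and it is zero at unflagged states.

\subsection{Standard Inequalities}

Logarithms are natural unless a base is shown. We use Hoeffding's inequality: the mean $\bar Y$ of $n$ independent copies of $Y$ with $|Y|\leqslant M$ satisfies
\begin{equation}
\label{eq:hoeffding}
\Pb(|\bar Y-\E Y|>t)\leqslant2e^{-nt^2/(2M^2)}.
\end{equation}
We also use three facts about the Kullback--Leibler divergence \cite[Ch.~2]{tsybakov}. First, it is at most the $\chi^2$ divergence, so
\begin{equation}
\label{eq:ber}
\KL(\Ber(f)\|\Ber(f'))\leqslant\frac{(f-f')^2}{f'(1-f')}.
\end{equation}
Second, if a rule distinguishes laws $P_0$ and $P_1$ with error probability at most $\delta$ under each, then
\begin{equation}
\label{eq:bh}
\KL(P_1\|P_0)\geqslant\log\frac1{4\delta}.
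\end{equation}
Third, if a rule identifies each of $P_1,\dots,P_M$ with error probability at most $1/4$, then Fano's inequality gives, for every law $Q$,
\begin{equation}
\label{eq:fano}
\frac1M\sum_{j=1}^M\KL(P_j\|Q)\geqslant\frac34\log M-\log2.
\end{equation}

\section{Problem Formulation}
\label{sec:problem}

\subsection{Hidden Critical Variables}

The \emph{critical record} $X_c$ of a test is a subsequence of its state--action pairs. The rule that selects it may depend on hidden variables and on the whole test. The tester is never told which pairs were selected. For a record $x_c=((s_1,a_1),\dots,(s_l,a_l))$ and any function $\nu(a|s)\in\mathbb C$, write $\nu(x_c)\triangleq\prod_{i=1}^l\nu(a_i|s_i)$.

\begin{assumption}[Sufficiency]
\label{as:suff}
There are numbers $\kappa(x_c)\geqslant0$ such that, for every policy $\pi$ and every record $x_c$,
\begin{equation}
\Pb_\pi(B=1,\,X_c=x_c)=\kappa(x_c)\pi(x_c).
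\end{equation}
\end{assumption}

In words, the noncritical actions affect neither the critical record nor the outcome. This is in force throughout the paper. It always holds if the record is the whole scenario, so it becomes a restriction only when combined with a bound on the record. It implies
\begin{equation}
\label{eq:poly}
F(\pi)=\sum_{x_c}\kappa(x_c)\pi(x_c),
\end{equation}
and we use this polynomial to define $F(\nu)$ for complex $\nu$.

An oracle that sees $X_c$ could run $q$ and average $W\triangleq B\,p(X_c)/q(X_c)$. Then $\E_qW=\mu$. With $v\triangleq p^2/q$, its relative second moment is
\begin{equation}
V_\star\triangleq\frac{\E_qW^2}{\mu^2}=\frac{F(v)}{\mu^2}\geqslant1.
\end{equation}
Throughout, $V$ denotes an upper bound on $V_\star$. By the median of means, the oracle needs $O(V\varepsilon^{-2}\log(1/\delta))$ tests. This is our benchmark. We study two forms of sparsity.

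\begin{assumption}[$k$-sparsity]
\label{as:k}
We have $\kappa(x_c)=0$ for all records with more than $k$ pairs, where $k\geqslant1$.
\end{assumption}

\begin{assumption}[Load $\Lambda$]
\label{as:load}
For every policy $\pi$ and every $\lambda\geqslant0$,
\begin{equation}
F\big((1+\lambda u)\pi\big)=\E_\pi\Big[B\prod_{(s,a)\in X_c}(1+\lambda u(s))\Big]\leqslant e^{\lambda\Lambda}.
\end{equation}
\end{assumption}

Assumption~\ref{as:load} holds if $\sum_{(s,a)\in X_c}u(s)\leqslant\Lambda$ in every crash. In particular, Assumption~\ref{as:k} implies it with $\Lambda=k$. It also allows arbitrarily many critical variables, if they are weakly perturbed or weakly influential (Section~\ref{sec:cases}).

\subsection{Adaptive Testing and Evaluation}

A \emph{procedure} knows $T$, $p$ and $q$. It performs $n$ tests, choosing each action by any randomized rule based on everything observed so far, and outputs $\hat\mu$. It has a \emph{fixed design} if its actions in a test do not depend on observations from other tests. It is \emph{$(\varepsilon,\delta)$-accurate} for a system if
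\begin{equation}
\Pb(|\hat\mu-\mu|\leqslant\varepsilon\mu)\geqslant1-\delta.
\end{equation}

Let $n^*=n^*(k,V,\varepsilon,\delta,\mu_0)$ be the least $n$ with the following property. For all $T,\mathcal S,\mathcal A,p,q$, some procedure with $n$ tests is $(\varepsilon,\delta)$-accurate for every $k$-sparse system with $V_\star\leqslant V$ and $\mu\geqslant\mu_0$. Define $n^*_{\rm fix}\geqslant n^*$ in the same way for fixed designs. In the terms of \cite{scv}, $n^*_{\rm fix}$ measures what adaptive evaluation can achieve alone, while $n^*$ also allows adaptive scenario generation. It is not clear in advance that either number is finite.

\subsection{CoD of Adjusting NADE Results}

A natural first attempt is to run $q$ and remove the irrelevant factors of the likelihood ratio afterwards, for example with control variates. This cannot be dimension-free.

\begin{proposition}
\label{prop:cod}
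Let $T\geqslant k\geqslant2$, $\varepsilon\leqslant1/4$ and $\delta\leqslant1/8$. There are $p$, $q$ and two $k$-sparse systems, with $V_\star\leqslant12\cdot2^k$ and arbitrarily small crash rates, for which the following holds. Any estimator based on $n$ tests run under $q$ that is $(\varepsilon,\delta)$-accurate for both has $n\geqslant\frac12\binom{T-1}{k-1}$.
\end{proposition}

\begin{IEEEproof}
Let $s_t=t$, $\mathcal A=\{0,1\}$ and $q\equiv1/2$. Let $p(1|1)=\beta\in(0,1)$ and $p(1|t)=1/(8k)$ for $t>1$. System $\pm$ draws a uniform $(k-1)$-subset $C$ of $\{2,\dots,T\}$ and crashes with probability $a_1(2\pm\chi_C)/4$, where $\chi_C=\prod_{t\in C}(-1)^{a_t}$. Its record consists of the decisions in $\{1\}\cup C$.

Since $\E_p\chi_C\geqslant3/4$, we have $\mu_+\geqslant11\beta/16$ and $\beta/4\leqslant\mu_-\leqslant5\beta/16$. An accurate estimator therefore distinguishes the systems. Also $F(v)\leqslant\frac342^k\beta^2$, so $V_\star\leqslant12\cdot2^k$.

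Given the actions, the crash probabilities are $a_1(2\pm H)/4$, where $H$ is the average of all $\chi_C$. The $\chi_C$ are orthonormal under $q$. By Eq.~(\ref{eq:ber}), one test contributes divergence at most $\frac43\E_qH^2=\frac43\binom{T-1}{k-1}^{-1}$. Eq.~(\ref{eq:bh}) completes the proof.
\end{IEEEproof}

This does not contradict \cite{scv}, where the number of flagged variables is assumed to be small. It shows that the testing environment must change when many flagged variables are false alarms.

\section{Safety Evaluation with Randomized Policies}
\label{sec:method}

In this section, all constructions are made separately at each state $s$, which we suppress. Sums run over the actions.

\subsection{Complex Tilting}

Let $\rho\triangleq\min\{1,p/q\}$ and $\bar v\triangleq v/\sum v$. The Cauchy--Schwarz inequality gives $\sum v\geqslant1$, so $\bar v\leqslant v$. For $z\in\mathbb C$, define
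\begin{equation}
\label{eq:nu}
\nu_z\triangleq p\rho^z+\Big(1-\sum p\rho^z\Big)\bar v.
\end{equation}
The second term restores the total mass to one. Clearly $\nu_0=p$. Let $q_-\triangleq q\,\mathbb I_{D^c}$ be the unboosted part of $q$, which has mass $1-u$.

\begin{lemma}
\label{lem:edges}
For every real $\omega$, we have $|\nu_{1+\ii\omega}|\leqslant(1+2u)v$. Moreover, $\xi\triangleq\nu_{-1+\ii\omega}-q_-$ satisfies $\sum\xi=u$ and $\sum|\xi|\leqslant3u$.
\end{lemma}

\begin{IEEEproof}
Note that $1-\sum p\rho^z=\sum_Dp(1-\rho^z)$. If $\re z=1$, its modulus is at most $2p(D)\leqslant2u$, and $|p\rho^z|=p\rho\leqslant v$. This proves the first claim.

If $\re z=-1$, then $|p\rho^z|=q$ on $D$ and $p\rho^z=p$ on $D^c$. Therefore,
\begin{equation}
\sum|\xi|\leqslant\sum_{D^c}(p-q)+\sum_Dq+\sum_D(p+q)=3u,
\end{equation}
because $\sum_{D^c}(p-q)=u-p(D)$. Finally, $\sum\xi=1-(1-u)$.
\end{IEEEproof}

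\subsection{Generation of the Testing Environment}

We next connect $\nu_{-1+\ii\omega}$ to real policies. Let $R\triangleq3+\sqrt8$, so that $R+R^{-1}=6$ and $R-R^{-1}=2\sqrt8$. With $\xi$ as in Lemma~\ref{lem:edges}, put
\begin{equation}
g\triangleq u\,\frac{3|\xi|-\re\xi}{3\sum|\xi|-u},\qquad
h\triangleq\frac{\re\xi-g}{6}+\ii\,\frac{\im\xi}{2\sqrt8}.
\end{equation}
If $u=0$, then $\xi=0$ and we set $g=h=0$. For complex $\zeta\neq0$, define
\begin{equation}
\label{eq:pi}
\pi_{\omega,\zeta}\triangleq q_-+g+\zeta h+\zeta^{-1}\bar h,
\end{equation}
where $\bar h$ is the complex conjugate of $h$.

\begin{lemma}
\label{lem:ellipse}
The following hold for every real $\omega$.
\begin{enumerate}
\item[(a)] If $|\zeta|=1$, then $\pi_{\omega,\zeta}$ is a policy.
\item[(b)] We have $\pi_{\omega,R}=\nu_{-1+\ii\omega}$.
\item[(c)] If $|\zeta|=y\geqslant3$, then $|\pi_{\omega,\zeta}|\leqslant(1+(y-1)u)\pi'$ for some policy $\pi'$.
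\end{enumerate}
\end{lemma}

\begin{IEEEproof}
States with $u=0$ are immediate, so let $u>0$. The denominator of $g$ lies in $[2u,8u]$ by Lemma~\ref{lem:edges}. Hence $g\geqslant0$, $\sum g=u$, $\sum h=0$, and $8g+\re\xi\geqslant3|\xi|$. Squaring the last inequality and rearranging gives
\begin{equation}
4|h|^2=\frac{(\re\xi-g)^2}{9}+\frac{(\im\xi)^2}{8}\leqslant g^2.
\end{equation}
For $|\zeta|=1$, the function $\pi_{\omega,\zeta}=q_-+g+2\re(\zeta h)$ is thus nonnegative with mass one, which is (a). Part (b) follows from $Rh+R^{-1}\bar h=\xi-g$. For (c), we have
\begin{equation}
|\pi_{\omega,\zeta}|\leqslant q_-+g\Big(1+\frac{y+y^{-1}}2\Big)\leqslant q_-+yg,
\end{equation}
and the right side has mass $1+(y-1)u$.
\end{IEEEproof}

The testing environment is as follows. Before each test, draw $\omega$ from the density $\frac12\sech(\pi\omega/2)$ on $\mathbb R$, and independently draw $\theta$ uniformly from $[0,2\pi)$. Then run the policy $\pi_{\omega,e^{\ii\theta}}$ for the whole test. This is a fixed design that depends only on $p$ and $q$. It costs $O(|\mathcal A|)$ operations per decision and leaves unflagged states naturalistic.

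\subsection{Evaluation of the Testing Results}

For a degree $d\geqslant1$ and a scale $\tau>0$, define
\begin{equation}
\label{eq:Y}
\begin{aligned}
K_d(\theta)&\triangleq\sum_{j=-d}^dR^je^{-\ii j\theta},\\
Y_d(\tau)&\triangleq\tfrac12B\,\re\big[\tau^{1-\ii\omega}K_d(\theta)\big].
\end{aligned}
\end{equation}
Since $|K_d|\leqslant2R^d$, we have
\begin{equation}
\label{eq:bounded}
|Y_d(\tau)|\leqslant\tau R^d.
\end{equation}
The evaluation uses only the triples $(\omega,\theta,B)$. Both $d$ and $\tau$ can be chosen after testing. Algorithm~\ref{alg:main} makes this choice when $k$ and $V$ are known. The choice of the sampling density for $\omega$ is explained by the next lemma.

\begin{lemma}
\label{lem:strip}
Let $G(z)$ be a finite linear combination of functions $w^z$ with $w>0$. For every $\tau>0$,
\begin{equation}
\begin{aligned}
G(0)={}&\tfrac12\E\big[\tau^{1-\ii\omega}G(-1+\ii\omega)\big]\\
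&+\tfrac12\E\big[\tau^{-1-\ii\omega}G(1+\ii\omega)\big].
\end{aligned}
\end{equation}
\end{lemma}

\begin{IEEEproof}
The characteristic function of $\omega$ is $\E e^{\ii t\omega}=\sech t$. For $G(z)=w^z$ and $t=\log(w/\tau)$, the right side is $\frac12(e^{-t}+e^t)\sech t=1$. Linearity gives the result.
\end{IEEEproof}

\begin{algorithm}[!t]
\caption{Safety evaluation with hidden critical variables}
\label{alg:main}
\KwIn{$p$, $q$, $k$, $V$, $\varepsilon$, $\mu_0$, and sample sizes $n_1$, $n_2$}
\KwOut{$\hat\mu$}
\For{$i\leftarrow1$ \KwTo $n_1+n_2$}{
draw $(\omega_i,\theta_i)$, run one test under $\pi_{\omega_i,e^{\ii\theta_i}}$, and record $B_i$\;
}
let $\bar Y^{(1)}(\tau)$ and $\bar Y^{(2)}(\tau)$ be the means of $Y_k(\tau)$ over the first $n_1$ and the last $n_2$ tests\;
$\hat w\leftarrow$ the largest $w\in\{1,\frac12,\frac14,\dots\}\cap[\mu_0,1]$ with $\bar Y^{(1)}(8\cdot3^kVw)\geqslant w/4$, or $\mu_0$ if there is none\;
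return $\hat\mu\leftarrow\bar Y^{(2)}(3^kV\hat w/\varepsilon)$\;
\end{algorithm}

\section{Theoretical Analysis}
\label{sec:theory}

This section bounds the bias of $Y_d(\tau)$, derives the required number of tests, and proves the lower bounds.

\subsection{Accuracy Analysis}

\begin{theorem}
\label{thm:bias}
For every $d\geqslant1$ and $\tau>0$,
\begin{equation}
\label{eq:bias}
|\E Y_d(\tau)-\mu|\leqslant\frac{3^dV\mu^2}{2\tau}+2\tau\Delta.
\end{equation}
Here $\Delta=0$ under Assumption~\ref{as:k} with $k\leqslant d$. Under Assumption~\ref{as:load}, one may take $\Delta=e^{y\Lambda}(R/y)^d$ for any $y\geqslant3R$.
\end{theorem}

\begin{IEEEproof}
Call a record \emph{good} if $\prod_{(s,a)\in x_c}(1+2u(s))\leqslant3^d$, and \emph{bad} otherwise. Split Eq.~(\ref{eq:poly}) accordingly as $F=F_{\rm g}+F_{\rm b}$. Both parts have nonnegative coefficients. Let $G(z)\triangleq F_{\rm g}(\nu_z)$, which has the form required by Lemma~\ref{lem:strip}.

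\textit{1) Bad records.} We claim that every policy $\pi$ satisfies
\begin{equation}
\label{eq:bad}
F_{\rm b}(\pi)\leqslant R^{-d}\Delta.
\end{equation}
Under Assumption~\ref{as:k}, $F_{\rm b}=0$. Under Assumption~\ref{as:load}, convexity gives $(1+2u)^{\log_3y}\leqslant1+(y-1)u$ for $u\in[0,1]$. Every bad record therefore has $\prod(1+(y-1)u(s))>y^d$. It follows that $F_{\rm b}(\pi)\leqslant y^{-d}e^{y\Lambda}$, as claimed.

\textit{2) Extrapolation.} Fix $\omega$. By Eq.~(\ref{eq:pi}), $F_{\rm g}(\pi_{\omega,\zeta})=\sum_jb_j\zeta^j$ is a Laurent polynomial. Its value at $\zeta=R$ is $G(-1+\ii\omega)$ by Lemma~\ref{lem:ellipse}(b), and
\begin{equation}
\E_\theta\big[K_d(\theta)F_{\rm g}(\pi_{\omega,e^{\ii\theta}})\big]=\sum_{|j|\leqslant d}b_jR^j.
\end{equation}
Under Assumption~\ref{as:k}, $b_j=0$ for $|j|>d$. Under Assumption~\ref{as:load}, Lemma~\ref{lem:ellipse}(c) bounds the Laurent polynomial by $e^{y\Lambda}$ on $|\zeta|=y$. Cauchy's estimate then gives $|b_j|\leqslant e^{y\Lambda}y^{-j}$ for $j\geqslant0$. The polynomial is real on $|\zeta|=1$, so $|b_{-j}|=|b_j|$. As $R/y\leqslant1/3$,
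\begin{equation}
\sum_{|j|>d}|b_j|R^j\leqslant2e^{y\Lambda}\sum_{j>d}(R/y)^j\leqslant\Delta.
\end{equation}
Now $\E[B\,|\,\omega,\theta]=F(\pi_{\omega,e^{\ii\theta}})$. Using Eq.~(\ref{eq:bad}) and $|K_d|\leqslant2R^d$ for the bad part, we obtain in both cases
\begin{equation}
\label{eq:step2}
\Big|\E Y_d(\tau)-\tfrac12\re\E\big[\tau^{1-\ii\omega}G(-1+\ii\omega)\big]\Big|\leqslant\tfrac32\tau\Delta.
\end{equation}

\textit{3) The right edge.} By Lemma~\ref{lem:edges} and the definition of good records, $|G(1+\ii\omega)|\leqslant3^dF_{\rm g}(v)$. Since $G(0)=F_{\rm g}(p)$, Lemma~\ref{lem:strip} gives
\begin{equation}
\label{eq:step3}
\Big|\tfrac12\E\big[\tau^{1-\ii\omega}G(-1+\ii\omega)\big]-F_{\rm g}(p)\Big|\leqslant\frac{3^dF_{\rm g}(v)}{2\tau}.
\end{equation}

\textit{4) The omitted mass.} For every record, $p(x_c)=\sqrt{v(x_c)q(x_c)}\leqslant v(x_c)/(2\tau)+\tau q(x_c)/2$. With Eq.~(\ref{eq:bad}), this yields
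\begin{equation}
\label{eq:step4}
0\leqslant\mu-F_{\rm g}(p)=F_{\rm b}(p)\leqslant\frac{F_{\rm b}(v)}{2\tau}+\frac{\tau\Delta}2.
\end{equation}
Adding Eqs.~(\ref{eq:step2})--(\ref{eq:step4}) and using $F_{\rm g}(v)+F_{\rm b}(v)\leqslant V\mu^2$ proves Eq.~(\ref{eq:bias}).
\end{IEEEproof}

\begin{remark}
The scale $\tau$ acts like a truncation level for the oracle's weight $W$, although that weight is never observed. When $\tau$ is a fixed multiple of $\mu$, both the bias and the range of $Y_d(\tau)$ are proportional to $\mu$. This removes the CoR. The CoD is absent because $T$ enters neither Eq.~(\ref{eq:bounded}) nor Eq.~(\ref{eq:bias}).
\end{remark}

\subsection{Efficiency Analysis}

\begin{theorem}
\label{thm:sparse}
Suppose that Assumptions~\ref{as:suff} and \ref{as:k} hold, $V_\star\leqslant V$, $\mu\geqslant\mu_0$, and $0<\varepsilon,\delta\leqslant1/2$. Let $U\triangleq(3R)^kV$ and $L\triangleq\log_2(2/\mu_0)$. Algorithm~\ref{alg:main} is $(\varepsilon,\delta)$-accurate with
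\begin{equation}
n_1=\Big\lceil2^{15}U^2\log\frac{4L}\delta\Big\rceil,\quad
n_2=\Big\lceil\frac{2^9U^2}{\varepsilon^4}\log\frac4\delta\Big\rceil.
\end{equation}
Since $(3R)^2<306$, there is an absolute constant $C$ such that
\begin{equation}
\label{eq:upper}
n^*_{\rm fix}\leqslant C\,306^kV^2\Big(\frac{\log(1/\delta)}{\varepsilon^4}+\log\log\frac1{\mu_0}\Big).
\end{equation}
\end{theorem}

\begin{IEEEproof}
Consider a dyadic $w\in[\mu,1]$ and $\tau=8\cdot3^kVw$. By Theorem~\ref{thm:bias}, the bias of $Y_k(\tau)$ is at most $\mu^2/(16w)\leqslant w/16$. By Eq.~(\ref{eq:bounded}), $|Y_k(\tau)|\leqslant8Uw$. There are at most $L$ such values of $w$. Eq.~(\ref{eq:hoeffding}) and a union bound show that, with probability at least $1-\delta/2$, all of them satisfy
\begin{equation}
\label{eq:coarse}
|\bar Y^{(1)}(8\cdot3^kVw)-\mu|\leqslant w/8.
\end{equation}
Assume this event. The smallest dyadic $w\geqslant\mu$ has $\mu>w/2$, so it meets the condition that defines $\hat w$. Thus $\hat w\geqslant\mu$. Applying Eq.~(\ref{eq:coarse}) to $\hat w$ gives $\mu\geqslant\hat w/8$.

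Now condition on the first $n_1$ tests and let $\tau=3^kV\hat w/\varepsilon$. The bias of $Y_k(\tau)$ is at most $\varepsilon\mu^2/(2\hat w)\leqslant\varepsilon\mu/2$, and $|Y_k(\tau)|\leqslant8U\mu/\varepsilon$. By Eq.~(\ref{eq:hoeffding}), $\hat\mu$ differs from its conditional mean by more than $\varepsilon\mu/2$ with probability at most $2\exp(-n_2\varepsilon^4/(2^9U^2))\leqslant\delta/2$.
\end{IEEEproof}

In practice, $k$ and $V$ are unknown. The same testing results can be evaluated without them, using Lepski's method \cite{lepski}. Fix $\eta\in(0,1/4]$, $\delta\in(0,1)$ and $n\geqslant2$, and set
\begin{equation}
\begin{aligned}
d&\triangleq\Big\lceil\frac{\eta\log n}{\log(3R)}\Big\rceil,&
J&\triangleq\Big\lceil\log_2\frac n{\mu_0}\Big\rceil,\\
\ell&\triangleq\log\frac{2(J+1)}\delta,&
\sigma&\triangleq R^d\sqrt{2\ell/n}.
\end{aligned}
\end{equation}
For $j=0,\dots,J$, let $\tau_j\triangleq2^j\mu_0$. Let $I_j$ be the closed interval of half-width $3\tau_j\sigma$ centered at the mean of $Y_d(\tau_j)$ over all $n$ tests. Find the smallest $j$ for which $I_j\cap\dots\cap I_J$ is nonempty, and let $\tilde\mu$ be the midpoint of this intersection.

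\begin{theorem}
\label{thm:free}
Suppose that Assumptions~\ref{as:suff} and \ref{as:load} hold and $\mu\geqslant\mu_0$. Let $y\triangleq(3R)^{1/\eta}$ and
\begin{equation}
\varepsilon_n\triangleq43\,V_\star^{1/2}\,\ell^{1/4}\,n^{-1/4+\eta/2}.
\end{equation}
If $n\geqslant4e^{2y\Lambda}$ and $\varepsilon_n\leqslant1$, then $\tilde\mu$ is $(\varepsilon_n,\delta)$-accurate.
\end{theorem}

\begin{IEEEproof}
We apply Theorem~\ref{thm:bias} with $V=V_\star$. The choice of $d$ gives $y^d\geqslant n$ and $(3R)^d\leqslant3Rn^\eta$. Hence
\begin{equation}
\label{eq:two}
2\Delta\leqslant\frac{2R^de^{y\Lambda}}n\leqslant\sigma,\qquad
72\cdot3^dV\sigma\leqslant\varepsilon_n^2\leqslant1,
\end{equation}
where we used $2\ell\geqslant1$ and $216\sqrt2R<43^2$. By Eq.~(\ref{eq:hoeffding}), with probability at least $1-\delta$, the center of every $I_j$ is within $\tau_j\sigma$ of $\E Y_d(\tau_j)$. Assume this event.

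Let $\tau_*\triangleq\mu\sqrt{3^dV/(2\sigma)}$. If $\tau_j\geqslant\tau_*$, the bias in Eq.~(\ref{eq:bias}) is at most $2\tau_j\sigma$, so $\mu\in I_j$. Eq.~(\ref{eq:two}) implies $\mu_0\leqslant\mu\leqslant\tau_*\leqslant1/\sigma\leqslant n\leqslant\tau_J$. Thus some $\tau_{j_*}$ lies in $[\tau_*,2\tau_*]$. The intersection of $I_{j_*},\dots,I_J$ contains $\mu$, so the selected index is at most $j_*$ and $\tilde\mu\in I_{j_*}$. Therefore,
\begin{equation}
|\tilde\mu-\mu|\leqslant12\tau_*\sigma=\mu\sqrt{72\cdot3^dV\sigma}\leqslant\varepsilon_n\mu,
\end{equation}
which proves the theorem.
\end{IEEEproof}

\begin{remark}
The estimator $\tilde\mu$ uses no knowledge of $k$, $\Lambda$ or $V_\star$. The load enters only through the burn-in. After it, relative error $\varepsilon$ takes $(V_\star/\varepsilon^2)^{2/(1-2\eta)}$ tests up to logarithmic factors, and the rarity enters only through $\log\log(1/\mu_0)$.
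\end{remark}

\subsection{Optimality Analysis}

The bound in Eq.~(\ref{eq:upper}) contains the square of the oracle's cost. We now show that no procedure avoids this.

\begin{theorem}
\label{thm:lower}
There is an absolute constant $c_0>0$ such that the following hold for $k\geqslant2$, $V\geqslant20$, $0<\varepsilon\leqslant1/4$ and $0<\delta\leqslant1/8$.
\begin{enumerate}
\item[(a)] If $\mu_0\leqslant\big(\varepsilon^2/((2k)^kV)\big)^k$, then
\begin{equation}
n^*\geqslant c_0\,\frac{4^k}k\,\frac{V^2}{\varepsilon^4}\log\frac1\delta.
\end{equation}
\item[(b)] If $\mu_0$ is small enough in terms of $V$, then
\begin{equation}
\begin{aligned}
n^*&\geqslant c_0V\log\log(1/\mu_0),\\
n^*_{\rm fix}&\geqslant c_0V^2\log\log(1/\mu_0).
\end{aligned}
\end{equation}
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
In all the constructions, the state is the index of the decision and $\mathcal A=\{0,1\}$. Each system secretly draws a set of decisions, independently of the actions, and determines the outcome from the actions in that set. Taking this set as the record gives Assumption~\ref{as:suff}. The only feedback from a test is $B$.

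\textit{1) Two systems for (a).} Let $n=n^*$, and choose an integer $N\geqslant2nk^2/\delta$ with $N\geqslant k$. The decisions are indexed by $0,1,\dots,N$. Put $m=\lfloor k/2\rfloor$ and
\begin{equation}
\gamma=\frac{64\varepsilon^2}V\leqslant\frac15,\quad
b=\frac\gamma{16(2k)^k},\quad
\beta=\frac{\gamma b^m}\varepsilon.
\end{equation}
At decision $0$, let $p(1|0)=\beta$ and $q(1|0)=1/2$. At each $t\geqslant1$, let $p(1|t)=b$ and $q(1|t)=2^{-1/m}$. Both values of $q(\cdot|t)$ are at least $1/k$.

In each test, the system draws a uniform ordered $k$-tuple of distinct indices from $\{1,\dots,N\}$, and independently one of the following modes.
\begin{itemize}
\item With probability $1/4$, it crashes if $a_0=1$. The record is decision $0$.
\item With probability $1/4$, it crashes if at least $m+1$ of the $k$ selected actions equal $1$. The record is the $k$ selected decisions.
\item With probability $\gamma$, the two systems differ. System 1 crashes if the first $m$ selected actions equal $1$, and its record is these $m$ decisions. System 0 crashes if, in addition, at least one of the other $k-m$ selected actions equals $1$, and its record is all $k$ decisions.
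\end{itemize}
There is no crash in any other case. Both systems are $k$-sparse.

\textit{2) Their crash rates and second moments.} Consider the crashes in the second mode, and those in the third mode of System 0. Each has at least $m+1$ ones among $k$ actions. Together they contribute at most $2^kb^{m+1}\leqslant\varepsilon\beta/16$ to the crash rate, and at most $(2k)^kb^{2m+2}\leqslant\beta^2/16$ to $F(v)$. Thus the crash rates satisfy
\begin{equation}
\frac\beta4\leqslant\mu^{(0)}\leqslant\frac\beta4\Big(1+\frac\varepsilon4\Big),\qquad
\mu^{(1)}\geqslant\frac\beta4(1+4\varepsilon).
\end{equation}
It follows that $(1+\varepsilon)\mu^{(0)}<(1-\varepsilon)\mu^{(1)}$. Also $\beta/4\geqslant b^{m+1}\geqslant b^k\geqslant\mu_0$. In both systems,
\begin{equation}
F(v)\leqslant\frac{\beta^2}2+\frac{\beta^2}{16}+2\gamma b^{2m}=\frac{\beta^2}{16}\Big(9+\frac V2\Big),
\end{equation}
so $V_\star\leqslant9+V/2\leqslant V$. By the definition of $n^*$, some procedure with $n$ tests therefore distinguishes the systems with error probability at most $\delta$.

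\textit{3) The information in one test.} Modify both systems by drawing the $k$ indices with replacement. A repetition occurs in some test with probability at most $nk^2/N\leqslant\delta/2$. By coupling, the same procedure distinguishes the modified systems with error probability at most $3\delta/2$.

Fix any action vector, and let $\phi$ be the fraction of ones among $a_1,\dots,a_N$. The crash probabilities $f_0,f_1$ of the modified systems satisfy
\begin{equation}
\begin{gathered}
f_1-f_0=\gamma\phi^m(1-\phi)^{k-m},\\
\frac14\binom k{m+1}\phi^{m+1}(1-\phi)^{k-m-1}\leqslant f_0\leqslant\frac34.
\end{gathered}
\end{equation}
If $\phi\in\{0,1\}$, then $f_0=f_1$. Otherwise, Eq.~(\ref{eq:ber}) gives
\begin{equation}
\begin{aligned}
\KL(\Ber(f_1)\|\Ber(f_0))
&\leqslant\frac{16\gamma^2\phi^{m-1}(1-\phi)^{k-m+1}}{\binom k{m+1}}\\
&\leqslant\frac{16\gamma^2}{\binom k{m-1}\binom k{m+1}}
\leqslant\frac{256k\gamma^2}{4^k}.
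\end{aligned}
\end{equation}
The second step bounds a binomial probability by one. The third uses $\binom k{m-1}\binom k{m+1}\geqslant\frac14\binom km^2$ and $\binom km\geqslant2^k/(2\sqrt k)$.

This bound holds for every action vector. By the chain rule, the divergence between the two laws of the whole transcript is at most $256nk\gamma^24^{-k}$, however the actions are adapted. Eq.~(\ref{eq:bh}) shows that this quantity is at least $\log(1/(6\delta))\geqslant\frac18\log(1/\delta)$. Substituting $\gamma$ proves (a).

\textit{4) The first bound in (b).} Let $\gamma=2/V$ and $T=M=\lfloor\log_4(\gamma/\mu_0)\rfloor$. Take $p(1|j)=4^{-j}$ and $q\equiv1/2$. System $j$ crashes with probability $\gamma a_j$, and its record is decision $j$. Its crash rate is $\gamma4^{-j}\geqslant\mu_0$, and $V_\star=V$. An accurate procedure identifies $j$.

Each test result is $\Ber(0)$ or $\Ber(\gamma)$ given the actions, and both have divergence at most $2\gamma$ from $\Ber(\gamma)$. Let $Q$ be the law of the transcript when the results are independent $\Ber(\gamma)$ variables. The chain rule and Eq.~(\ref{eq:fano}) give $2\gamma n^*\geqslant\frac34\log M-\log2$, which proves the bound.

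\textit{5) The second bound in (b).} Let $n=n^*_{\rm fix}$, $\gamma=4/V$ and $M=\lfloor\frac13\log_4(\gamma/\mu_0)\rfloor$. Take $M$ blocks, each of $N\geqslant8n+2$ decisions. Let $q\equiv1/2$, and let $p$ give action $1$ probability $b_j=4^{-2M-j}$ in block $j$. System $j$ has two modes.
\begin{itemize}
\item With probability $1/2$, it draws a uniform block and two distinct uniform decisions in it, and crashes if both actions equal $1$.
\item With probability $\gamma$, it draws one uniform decision in block $j$, and crashes if that action equals $1$.
\end{itemize}
The first mode contributes at most $4^{-4M}$ to the crash rate and $4\cdot4^{-8M}$ to $F(v)$, whereas $b_j\geqslant4^{-3M}$. As $\mu_0\to0$, uniformly in $j$, the crash rate is thus $(1+o(1))\gamma b_j$ and $V_\star=(1+o(1))V/2$. The crash rate is also at least $\gamma b_j\geqslant\mu_0$. So, for small $\mu_0$, some fixed design with $n$ tests identifies $j$ with error probability at most $\delta$.

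Drawing the two decisions with replacement raises this error probability to at most $\delta+n/N\leqslant1/4$. Let $\phi_i$ be the fraction of ones in block $i$. The crash probability of the modified System $j$ is $f+\gamma\phi_j$, where $f=\sum_i\phi_i^2/(2M)\leqslant1/2$. By Eq.~(\ref{eq:ber}),
\begin{equation}
\frac1M\sum_{j=1}^M\KL(\Ber(f+\gamma\phi_j)\|\Ber(f))\leqslant4\gamma^2,
\end{equation}
and the left side is zero if $f=0$. In a fixed design, the law of the action vectors does not depend on $j$, so we may condition on them and sum over the tests. Eq.~(\ref{eq:fano}) then gives $4n\gamma^2\geqslant\frac34\log M-\log2$, which completes the proof.
\end{IEEEproof}

\begin{remark}
For each fixed $k\geqslant2$, in the range where both parts of Theorem~\ref{thm:lower} apply, we have
\begin{equation}
n^*_{\rm fix}=\Theta_k\Big(V^2\Big[\frac{\log(1/\delta)}{\varepsilon^4}+\log\log\frac1{\mu_0}\Big]\Big).
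\end{equation}
Adaptive scenario generation cannot improve the order of the first term. It can improve the second by at most a factor of order $V$. In the worst case, adaptive evaluation of a suitable fixed design therefore achieves nearly all that is possible.
\end{remark}

\begin{remark}
The systems in part (a) show where the square comes from. A rare mode of probability $\gamma\approx\varepsilon^2/V$ carries a fraction of order $\varepsilon$ of the crash rate. The oracle recognizes this mode from its record and needs about $1/\gamma$ tests. Without the record, any actions that trigger the mode also trigger crashes that are negligible in NDE, and detecting it against this background takes about $1/\gamma^2$ tests. Moreover, for fixed $V$ and $\varepsilon$, part (a) allows $\log\log(1/\mu_0)=O(\log k)$. Since $k$-sparse systems have load $k$, the burn-in in Theorem~\ref{thm:free} must be exponential in $\Lambda$.
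\end{remark}

\section{Case Studies}
\label{sec:cases}

We verify the assumptions analytically in three settings.

\subsection{Multiple Surrogate Models}

As in \cite{scv}, let $q$ be a mixture of importance policies $q_1,\dots,q_M$, here with equal weights. Let $q'$ be any policy that follows one of them at each state, and let $V'$ be the oracle's relative second moment under $q'$. Since $q\geqslant q'/M$, a $k$-sparse system has $V_\star\leqslant M^kV'$. Thus the method competes with the best state-dependent choice of SM. The exponent is the number of truly critical variables, however many variables the SMs flag.

\subsection{Decision Trees without Surrogate Models}

Let $s_t=t$, and suppose that the outcome is computed by an unknown deterministic decision tree of depth $k$ over the actions. Which action matters next may then depend on the values of the earlier ones. The actions read by the tree form a record satisfying Assumptions~\ref{as:suff} and \ref{as:k}, with $\kappa=1$ on the crash leaves. For uniform $q$,
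\begin{equation}
F(v)\leqslant|\mathcal A|^k\sum_{\text{crash leaves}}p(x_c)^2\leqslant|\mathcal A|^k\mu^2.
\end{equation}
Theorem~\ref{thm:sparse} therefore applies with $V=|\mathcal A|^k$, for every $T$ and every $p$. No SM is needed in this case.

\subsection{Markov Games with Weak Influences}

Suppose that the system has a finite hidden Markov state $z_t$ with transition law $P(z'|z,a)$, that $s_t$ is a function of $z_t$, and that $B$ is a function of $z_{T+1}$. Define the influence of a decision by
\begin{equation}
\iota(z)\triangleq1-\sum_{z'}\min_aP(z'|z,a).
\end{equation}
Then $P(\cdot|z,a)=(1-\iota(z))P_0(\cdot|z)+\iota(z)P_1(\cdot|z,a)$ for some transition laws $P_0$ and $P_1$. Realize each transition by a hidden coin of bias $\iota(z_t)$, and call the decision critical if the coin selects $P_1$. The other actions sum out of the probability of a path, so Assumption~\ref{as:suff} holds.

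Suppose now that $\sum_t\iota(z_t)u(s_t)\leqslant\Lambda$ on every feasible path. If $C_t\in\{0,1\}$ is the coin at decision $t$, then under every policy the partial products of
\begin{equation}
\frac{1+\lambda u(s_t)C_t}{1+\lambda u(s_t)\iota(z_t)}
\end{equation}
form a martingale of mean one. The product of the denominators is at most $e^{\lambda\Lambda}$, which gives Assumption~\ref{as:load}. Theorem~\ref{thm:free} thus applies, with $V_\star$ defined by the oracle that sees the coins. Here every action may influence the outcome, and neither the dynamics nor the influences need to be known.

\section{Conclusion}
\label{sec:conclusion}

In this paper, we showed that sparse critical variables overcome the CoD and nearly remove the CoR even when they cannot be identified, provided that importance sampling would be efficient if they were known. One randomized testing environment serves all such systems, and all adaptation to the CAV takes place after testing. In the worst case, hiding $k\geqslant2$ critical variables squares the oracle's cost $V/\varepsilon^2$ and multiplies it by a factor exponential in $k$.

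Three questions remain. The base of the exponential lies between $4$ and $306$. For adaptive procedures, the coefficient of the doubly logarithmic term lies between $V$ and $V^2$. Finally, the lower bounds use hidden randomness that changes between tests, so a simulator that can replay it may allow better rates.

\end{document}
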